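# Pairwise Hopfield networks need linearly many hidden neurons to robustly store good linear codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network can hold exponentially many robust memories by embedding an expander code, at the price of a large hidden layer. We ask how much of that layer is necessary, allowing binary neurons with arbitrary symmetric pairwise weights. Consider a network that stores a binary linear code of length $N$ and fixed positive rate, and corrects every pattern of $r$ input errors. We prove that it needs $\Omega(r\log(N/r))$ hidden neurons, for $r$ between a rate-dependent constant and $N/4$. The same order suffices to put an energy well of radius $r$ around all $2^N$ input patterns, so in building such wells the redundancy of the code saves at most a constant factor. If the codewords must be exactly the input parts of the ground states, a random regular code with fixed input degree and large check size $z_C$ needs between $(\frac12-o(1))\log_2 z_C$ and $\log_2 z_C$ hidden neurons per check, however the checks share them.

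## Introduction

An associative memory holds a set of activity patterns and restores them when they are corrupted. In a Hopfield network [1] the neurons are binary, the weights are symmetric and pairwise, and restoration is descent of a quadratic energy. We call the $N$ neurons that carry the pattern *input* neurons and any others *hidden* neurons. A memory is *robust* if it corrects every error that affects at most some fixed fraction of the inputs.

A network of $N$ neurons can store only $O(N)$ random patterns [2], but it can store far more structured ones [3]. Chaudhuri and Fiete [4] obtained exponentially many robust memories by using the words of an expander code [5]. They enforce a parity check on $z_C$ inputs with a constraint node of $2^{z_C-1}$ hidden neurons. Most of their network is therefore hidden, and they offer this abundance of constraint cells as a prediction about neural circuits.

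Is a large hidden population forced by these memories, or only by this way of storing them? If the inputs are not connected to each other, a stable state is determined by its hidden part, so $2^k$ memories need $k$ hidden neurons. Connections between inputs remove this obstruction, because one hidden state can then serve exponentially many memories. With unrestricted weights, a few shared hidden neurons might conceivably enforce all the checks at once.

Earlier work leaves this open. Weights of higher order can enforce parity checks directly [6–8]. Pairwise formulations give each check its own auxiliary units [9,10]. In optimization, writing a generic function as the minimum of a quadratic over auxiliary variables requires exponentially many of them [11]. For one parity check on $N$ bits, $\Omega(\sqrt N)$ are needed if they do not interact [12], and about $\log_2N$ are necessary and sufficient if they do [13]. That logarithmic bound is the best we know of for parity constraints with unrestricted weights and connectivity. Other lower bounds concern restricted Boltzmann machines and mixtures of product distributions [14,15], or the order of the interactions needed to hold a code [16].

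Here we show that every linear code of constant rate requires linearly many hidden neurons to be stored robustly. We also determine, up to constant factors, the number needed to give its words energy wells of a prescribed radius, and the number needed to make a regular parity-check code the set of ground states.

## Results

### Error correction implies wells in a quadratic energy

Let a network have inputs $x\in\{0,1\}^N$, hidden neurons $h\in\{0,1\}^H$, and any real energy $E(x,h)$ of degree at most two. Throughout, $C$ is a binary linear code of length $N$, dimension $k\ge1$ and rate $R=k/N$. Logarithms are to base 2.

We say that the network *holds $x$ at radius $r$* if some hidden state $h$ satisfies

$$E(y,h)>E(x,h)\quad\text{for every }y\ne x\text{ within Hamming distance }r\text{ of }x. \tag{1}$$

Each of the following implies Eq. 1 (Methods).

1. **Basin.** Some stable state $(x,h)$ can be reached by the dynamics from $(y,h)$, for every $y$ within distance $r$ of $x$.
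2. **Cued recall.** From every such $y$ and every initial hidden state, the dynamics can reach a stable state with input part $x$. The inputs may be clamped at first, as in [4].
3. **Ground states.** The input parts of the global minima are exactly the words of a code that contains $x$ and has minimum distance greater than $r$.

Lower bounds derived from Eq. 1 thus apply to all three, whatever the order of updates or the time allowed.

### Robust linear codes require an extensive hidden layer

**Theorem 1.** *If a network holds every word of $C$ at radius $r$, where $1\le r\le N$, then*

$$H\ \ge\ \frac{k}{2\lceil N/r\rceil}-1 .$$

For fixed rate and $r$ proportional to $N$, this is linear in $N$. The parity networks of [4] therefore have the smallest possible hidden layer up to a constant factor. The theorem assumes nothing about sparsity, expansion or the size of the weights.

The obstruction is already present in a check on three bits. A quadratic function has the same average over $000,011,101,110$ as over the four odd patterns, so it cannot favor every even pattern over every odd one. If the hidden layer is small, many codewords share one hidden state. Among them we find a whole affine subspace, on which a similar cancellation occurs with small groups of neurons playing the role of the three bits (SI Section 2).

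### The redundancy of a linear code saves few hidden neurons

The dependence on the radius can be sharpened.

**Theorem 2.** *If a network holds every word of $C$ at radius $r$, where $1\le r\le N/2$, then*

$$H\ \ge\ \frac{R^{46}}4\Big\lfloor\frac{Rr}{8}\Big\rfloor\log\frac N{2r}-1 .$$

We have not tried to optimize the power of $R$. At high rate the constant is much better.

**Theorem 3.** *Let $r\ge2$ and $t=\lfloor r/2\rfloor$. Let $j\ge1$ be an integer such that $\ell=\lfloor k/j\rfloor-(N-k)\ge1$. If a network holds every word of $C$ at radius $r$, then*

$$H\ \ge\ (1-2^{-j})\,t\log\frac{\ell}{4t}.$$

*In particular, $H\ge(1-o(1))\lfloor r/2\rfloor\log(N/r)$ when $R\to1$ and $r/N\to0$.*

These bounds match the cost of ignoring the code and keeping a checksum of the input in the hidden layer.

**Proposition 4.** *For $1\le r\le N/2$, some network with $H=O(r\log(N/r))$ holds all $2^N$ input patterns at radius $r$. For $r\ge4$, some network with $H\le(\lfloor r/2\rfloor+2)\log(2N)$ does so.*

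Thus, for fixed rate and $8/R\le r\le N/4$, the least number of hidden neurons that holds $C$ at radius $r$ is $\Theta(r\log(N/r))$ for *every* linear code. When $R\to1$, $r\to\infty$ and $r=N^{o(1)}$, it is

$$\big(\tfrac12+o(1)\big)\,r\log N .$$

In this last regime, a BCH code designed to correct $r$ errors costs asymptotically as much as the set of all patterns, which has no redundancy at all.

### The smallest size of a constraint node

In the parity networks of [4], the codewords are exactly the input parts of the global minima. Let $H^*(C)$ be the least number of hidden neurons in any network with this property. A *$(z,z_C)$-regular code* has $N_C=zN/z_C$ parity checks, each on $z_C$ inputs, with each input in $z$ checks. In a *random* regular code, the edge ends of inputs and checks are matched by a uniformly random permutation, and repeated edges are counted modulo 2.

**Theorem 5.** *Every $(z,z_C)$-regular code has $H^*(C)\le N_C\log z_C$. Fix $z\ge1$ and $\varepsilon>0$. For every sufficiently large $z_C$:*

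*(a) every $(z,z_C)$-regular code has $H^*(C)\ge(\frac12-\varepsilon)\,z^{-1}N_C\log z_C$;*

*(b) a random one has $H^*(C)\ge(\frac12-\varepsilon)\,N_C\log z_C$ with probability tending to 1 as $N\to\infty$.*

The upper bound is the standard binary counter for each check [10,13]. The lower bound shows that the logarithmic cost of a single check is paid again for every check. On random graphs with large checks, sharing hidden neurons saves at most a factor of about two.

### Counting constraints need no hidden neurons

The hidden layer is not the price of exponential capacity itself. Suppose each check fixes the *number* of its active inputs in place of their parity. Squared penalties then give a pairwise energy with no hidden neurons [17]. Related real-linear constraints on expanders appear in [18].

The next proposition records this contrast, together with an upper bound on $H$ for actual dynamics. It follows from standard arguments. As in [4], a graph is a $(\gamma,1-\epsilon)$ expander if every set $S$ of at most $\gamma N$ inputs meets at least $(1-\epsilon)z|S|$ checks.

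**Proposition 6.** *(a) Let $C$ be a $(z,z_C)$-regular code on a simple $(\gamma,1-\epsilon)$ expander with $\epsilon<1/4$ and $\gamma N\ge1$. Some network with $H=0$ gives basins of radius $\lfloor\gamma N/(2z_C)\rfloor$ to at least $|C|\,(z_C/2+1)^{-N_C}$ of its words.*

*(b) For $1\le r\le N/3$, some network with $H=O(r\log(N/r)\log N)$ gives every input pattern a basin of radius $r$, in the sense of condition 1.*

For fixed $z$ and large $z_C$, part (a) retains exponentially many robust memories. They are an exponentially small fraction of the code, and this is unavoidable. Theorems 1–3 remain true when only a fraction $f$ of the codewords is held, with $H$ replaced by $H+\log(1/f)$.

### Boltzmann machines

The same obstruction prevents approximate sampling at positive temperature.

**Corollary 7.** *Let $C$ have minimum distance greater than $2r$, with $r\ge1$. For any Boltzmann machine with $H$ hidden neurons and unrestricted connectivity, the total variation distance between its input distribution and the uniform distribution on $C$ is at least*

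$$\tfrac12-2^{\,H+1-k/(2\lceil N/r\rceil)}.$$

With $o(N)$ hidden neurons, the distance from a code of constant rate and linear minimum distance is therefore at least $\frac12-o(1)$.

## Discussion

Parity checks separate codewords from each other, but pairwise weights can make little use of this separation. To give the words energy wells, the hidden layer must be as large, up to a rate-dependent factor, as it would be for unconstrained patterns.

This divides the prediction of [4] into two parts. A hidden population proportional to the input population is forced whenever the robust memories form a linear code of constant rate. A hidden *majority* is not forced by the shape of the energy landscape, since $N_C\log z_C$ is a small fraction of $N$ when the checks are large.

The matching upper bounds in Proposition 4 and Theorem 5 concern the landscape only. We do not claim that those networks decode. For basins of sublinear radius, a factor of $\log N$ separates Theorem 2 from Proposition 6(b). That construction also starts from an intact hidden state, and cued recall may cost more.

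Our lower bounds concern worst-case errors. They do not cover networks that correct only most random errors, networks with weights of higher order, or the nonlinear codes produced by the self-organizing rule of [4]. It would be interesting to know whether those learned codes behave like parity constraints or like counting constraints.

## Methods

### Hopfield networks and Boltzmann machines

At each step a randomly chosen neuron is updated. It flips if this lowers the energy, and it flips with probability $1/2$ if the energy is unchanged. A state is *stable* if every single flip raises the energy. A Boltzmann machine assigns the state $(x,h)$ a probability proportional to $e^{-E(x,h)}$.

### Codes

We identify patterns with vectors in $\mathbb F_2^N$. We write $|u|$ for Hamming weight, $u\wedge v$ for the coordinatewise product, $x_D$ for restriction to a set $D$ of coordinates, and $C|_D=\{x_D:x\in C\}$. An *information set* of a $k$-dimensional subspace is a set of $k$ coordinates on which its elements take every value exactly once.

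### From recall to wells

A trajectory never raises the energy, and the flip by which it enters a stable state lowers the energy strictly. So condition 1 implies Eq. 1.

For conditions 2 and 3, choose $h$ to minimize $E(x,\cdot)$. Under condition 2, the state $(y,h)$ descends to a stable state $(x,h')$, so $E(y,h)>E(x,h')\ge E(x,h)$. Under condition 3, $(x,h)$ is a global minimum and $(y,h)$ is not.

Call $x$ an *$r$-well* of a function $q$ on $\mathbb F_2^n$ if $q(x+e)>q(x)$ whenever $1\le|e|\le r$. For an affine subspace $X$, let $\beta(X)$ be the largest fraction of its points that are $r$-wells of a single real quadratic function. Each $E(\cdot,h)$ is quadratic. So a network that holds a fraction $f$ of $C$ at radius $r$ has $f\le2^H\beta(C)$, that is,

$$H+\log(1/f)\ \ge\ \lambda(C):=\log\big(1/\beta(C)\big). \tag{2}$$

We prove Theorems 1–3 by bounding $\lambda(C)$ from below.

# Supplementary Information

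## 1. Pairs of wells

We fix $r$ and say "well" for "$r$-well". Two distinct wells of one function are more than $r$ apart, since otherwise each would lie below the other.

**Lemma 1.** *Let $q$ be quadratic and let $u$ have support $D$. Then*

$$q_u(y):=\tfrac12\big(q(y)+q(y+u)\big)=q_1(y_D)+q_0(y_{D^c})$$

*for quadratics $q_1,q_0$ that depend only on $q$ and $u$. If $x$ and $x+u$ are wells of $q$, then $x_D$ is a well of $q_1$ and $x_{D^c}$ is a well of $q_0$.*

*Proof.* Write $q$ in the variables $s_i=(-1)^{y_i}$. Adding $u$ changes the sign of each monomial $s_is_j$ with $i\in D$ and $j\notin D$, so these monomials cancel in $q_u$. Averaging the well inequalities at $x$ and $x+u$ shows that $x$ is a well of $q_u$. Now take $e$ supported in $D$, or in $D^c$. ∎

We use two elementary estimates. First, let $S$ have density $\alpha$ in an affine subspace $X$, and let $U$ be a linear subspace with $X+U=X$. For independent uniform $x\in X$ and $u\in U$,

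$$\Pr[x\in S,\ x+u\in S]\ \ge\ \alpha^2. \tag{3}$$

Indeed, the left side is the mean squared density of $S$ in the cosets of $U$ within $X$.

Second, let $V(b,t)=\sum_{i\le t}\binom bi$. A subset of $\mathbb F_2^b$ with distances greater than $2t$ has density at most $1/V(b,t)$. If $\ell,t\ge1$ and $b$ stochastically dominates $\mathrm{Bin}(\ell,\frac12)$, then

$$\mathbb E\big[1/V(b,t)\big]\ \le\ (4t/\ell)^t. \tag{4}$$

To see this, note that $\binom{b+t}t=\sum_i\binom bi\binom ti\le2^tV(b,t)$. The expectation is therefore at most

$$2^{t-\ell}\sum_{b=0}^{\ell}\frac{\binom\ell b}{\binom{b+t}t}
=2^{t-\ell}\sum_{b=0}^{\ell}\frac{\binom{\ell+t}{b+t}}{\binom{\ell+t}t}
\le\frac{4^t}{\binom{\ell+t}t}\le\Big(\frac{4t}\ell\Big)^t .$$

The weight of a uniform element of a subspace of dimension at least $\ell$ dominates $\mathrm{Bin}(\ell,\frac12)$, as one sees on an information set.

## 2. Codes of arbitrary rate: proof of Theorem 1

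Let $S\subseteq C$ be a set of wells of a quadratic $q$, with density $\alpha=\beta(C)$. Put $L=\lceil N/r\rceil$ and choose $M=2^\tau$ with $2L\le M<4L$. Draw $u_1,\dots,u_\tau$ independently and uniformly from $C$.

We first count affine cubes in $S$, by the argument of Szemerédi and Gowers [19,20]. Set $S_0=S$ and $S_j=S_{j-1}\cap(S_{j-1}+u_j)$. Given $S_{j-1}$, the expected density of $S_j$ is the square of the density of $S_{j-1}$. By convexity, $S_\tau$ has expected density at least $\alpha^M$. Hence

$$\Pr[S_\tau\neq\emptyset]\ge\alpha^M .$$

Give coordinate $i$ the label $(u_1(i),\dots,u_\tau(i))\in\mathbb F_2^\tau$, and define

$$\bar q(y)=\frac1M\sum_{c\in\mathbb F_2^\tau}q\Big(y+\sum_jc_ju_j\Big).$$

The monomial $s_i$ survives this average only if $i$ has label zero. The monomial $s_is_j$ survives only if $i$ and $j$ have the same label. Thus $\bar q$ is unchanged when all coordinates with a given nonzero label are flipped together.

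Every $x\in S_\tau$ is a well of $\bar q$. So if $S_\tau\ne\emptyset$, each nonzero label that occurs must occur more than $r$ times. Fewer than $N/r$ nonzero labels then occur, and hence at most $L$ labels in all.

The $k$ labels on an information set are independent and uniform. A union bound over sets of $L$ labels gives

$$\alpha^M\le2^M(L/M)^k,\qquad\text{so}\qquad\lambda(C)\ge\frac kM\log\frac ML-1 .$$

Since $\log y\ge y/2$ for $2\le y\le4$, we obtain $\lambda(C)\ge k/(2L)-1$. ∎

## 3. Codes of constant rate: proof of Theorem 2

Lemma 1 lets us replace a code by the larger code

$$C^u=C|_D\oplus C|_{D^c},\qquad D=\operatorname{supp}u .$$

We repeat this until the code is close to a direct sum of repetition codes, where sphere packing applies. The next lemma supplies the required dichotomy. It is in the spirit of structure theorems for coordinatewise products of codes [21], but we prove it directly.

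Fix an information set $B$, and write $x_j=\sum_{a\in B}G_{ja}x_a$ for $x\in C$. Choose a set $J$ of rows and disjoint sets $B_1,B_2\subseteq B$, all of size $s$, such that both $G[J,B_1]$ and $G[J,B_2]$ are invertible. Take $s$ as large as possible, allowing $s=0$. Put

$$B_0=B\setminus(B_1\cup B_2),\qquad C_0=\{x\in C:\ x\text{ vanishes on }B_1\cup B_2\cup J\}.$$

**Lemma 2.** *There are disjoint sets of coordinates $T_a\ni a$, for $a\in B_0$, such that every $x\in C_0$ equals $\sum_{a\in B_0}x_a\mathbf 1_{T_a}$.*

*Proof.* Fix $j\notin J$. For $i=1,2$, add rows indexed by $J$ to row $j$ to obtain a row $g_i$ that vanishes on $B_i$. For $a\in B_0$, the matrix $G[J\cup\{j\},B_i\cup\{a\}]$ is invertible exactly when $g_i(a)=1$. By maximality of $s$, there are no distinct $a,a'\in B_0$ with $g_1(a)=g_2(a')=1$.

So either one of $g_1,g_2$ vanishes on $B_0$, or both restrict to the same unit vector there. For $x\in C_0$ and either $i$, we have $x_j=\sum_{a\in B_0}g_i(a)x_a$. Coordinate $j$ is therefore zero on $C_0$ or a copy of a coordinate $a\in B_0$. In the second case, put $j$ in $T_a$. This rule puts each $a\in B_0$ in $T_a$. ∎

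Fix $N$, $r$ and the rate $R$ of the original code, and set

$$t=\lfloor Rr/8\rfloor,\qquad \Phi=t\log\frac N{2r}.$$

We may assume $t\ge1$. We prove by downward induction on $k$ that every code $C$ of length $N$ and dimension $k\ge RN$ satisfies

$$\lambda(C)+1\ \ge\ \frac\Phi4\Big(\frac kN\Big)^{46}. \tag{5}$$

Let $S\subseteq C$ be a set of wells of a quadratic $q$, with density $\beta(C)$.

**Case $s<k/8$.** This includes $k=N$, where $s=0$. Choose $P\subseteq B_0$ with $|P|\le s$ such that the columns of $G[J,P]$ span those of $G[J,B_0]$. For each $a\in B_0\setminus P$ there is then a word $v_a\in C_0$ that equals $\mathbf 1_{T_a}$ plus a sum of blocks $\mathbf 1_{T_p}$ with $p\in P$.

Call $a$ *heavy* if $|T_a|>4N/k$. Fewer than $k/4$ indices are heavy. Let $U$ consist of the words of $C_0$ that vanish on $P$ and on all heavy indices. Then

$$\ell:=\dim U\ \ge\ k-3s-s-k/4\ >\ k/4 .$$

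For $u\in U$, the support $D$ is a union of $b=|u_{B_0}|$ blocks, none heavy and none indexed by $P$. Restricting the words $v_a$ to $D$ shows that $C|_D$ contains the indicator of each of these blocks.

Flipping at most $2t$ of the blocks changes at most $8tN/k\le r$ coordinates. In each coset of their span, the wells of $q_1$ therefore have density at most $1/V(b,t)$. For uniform $x\in C$, the restriction $x_D$ is uniform in $C|_D$. Also $u_{B_0}$ determines $u$, so $b$ dominates $\mathrm{Bin}(\ell,\frac12)$. Lemma 1 and Eqs. 3 and 4 give

$$\beta(C)^2\le(4t/\ell)^t\le(2r/N)^t .$$

Hence $\lambda(C)\ge\Phi/2$, which implies Eq. 5.

**Case $s\ge k/8$.** Let $U_i$ consist of the codewords that vanish on $B\setminus B_i$. Restriction to $J$ maps $U_i$ bijectively onto $\mathbb F_2^J$.

For $u\in U_1$, the code $C^u$ contains both $C$ and the space $\{u\wedge v:v\in U_2\}$. This space vanishes on $B$, so it meets $C$ only in zero. Its restriction to $J$ has dimension $|u_J|$. Thus $\dim C^u\ge k+|u_J|$.

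Draw $u$ uniformly from $U_1$. By Hoeffding's inequality, $|u_J|\ge s/4\ge k/32$ except with probability at most $e^{-s/8}\le e^{-k/64}$.

For fixed $u$, let $\alpha_1$ be the density of wells of $q_1$ in $C|_D$, and $\alpha_0$ that of wells of $q_0$ in $C|_{D^c}$. A pair of such wells is a well of $q_u$. Therefore

$$\Pr_x[x\in S,\ x+u\in S]\le\min(\alpha_0,\alpha_1)\le\sqrt{\alpha_0\alpha_1}\le\sqrt{\beta(C^u)} .$$

By Eq. 3, some code $C'$ of dimension at least $33k/32$ satisfies

$$\beta(C)^2\le e^{-k/64}+\sqrt{\beta(C')}.$$

If the first term is the larger, then $\lambda(C)+1\ge k/100$. This implies Eq. 5, because $y\log(1/y)<0.54$ on $(0,1]$ gives

$$\frac\Phi4\le\frac k{64}\cdot\frac{2r}N\log\frac N{2r}<\frac k{100}.$$

Otherwise $\lambda(C)+1\ge(\lambda(C')+1)/4$. Eq. 5 then follows from the induction hypothesis, since $(33/32)^{46}>4$. ∎

## 4. Codes of high rate: proof of Theorem 3

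Put $m=N-k$. Let $b_i$ be the supremum of $\beta(X)$ over affine subspaces $X\subseteq\mathbb F_2^n$ of codimension at most $m$, with $n\ge m+i(\ell+m)$. We show that

$$b_i^2\le(4t/\ell)^t\,b_{i-1}\qquad(i\ge1). \tag{6}$$

Such an $X$ has dimension at least $\ell+m$. Choose a set $I$ of $\ell+m$ coordinates within an information set. The directions of $X$ supported in $I$ form a subspace $U$ of dimension at least $\ell$.

Let $S\subseteq X$ consist of wells of a quadratic $q$. Fix $u\in U$ with support $D$, and draw $x$ uniformly from $X$. Since $D\subseteq I$, the restriction $x_D$ is uniform on all of $\mathbb F_2^D$. It is therefore a well of $q_1$ with probability at most $1/V(|D|,t)$.

Given $x_D$, the restriction $x_{D^c}$ is uniform on an affine subspace of codimension at most $m$, in at least $m+(i-1)(\ell+m)$ coordinates. It is a well of $q_0$ with conditional probability at most $b_{i-1}$. By Lemma 1,

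$$\Pr_x[x\in S,\ x+u\in S]\le b_{i-1}/V(|D|,t).$$

Averaging over $u$ and using Eqs. 3 and 4 proves Eq. 6.

Since $b_0\le1$ and $N\ge m+j(\ell+m)$, iteration gives $\beta(C)\le b_j\le(4t/\ell)^{t(1-2^{-j})}$.

For the asymptotic statement, fix $j$. Then $\ell=(1/j-o(1))N$, so $\log(\ell/4t)=(1-o(1))\log(N/r)$. Now let $j$ grow. ∎

## 5. Ground states: proof of Theorem 5

### A general bound

**Lemma 3.** *Let $C$ have a parity-check matrix $K$ of rank $m$, and let $0<\theta<1$. Suppose every set of at least $(1-\theta)N$ columns of $K$ has rank at least $\rho$. If $L\ge1$ is an integer with $(L+2)^2\,2^Lm\le\theta N$, then*

$$H^*(C)\ge\tfrac12(L\rho-m)-1 .$$

*Proof.* Let $\beta^*(C)$ be the largest density in $C$ of a subset that is the entire set of global minimizers of a quadratic on $\mathbb F_2^N$. Translation preserves quadratics, so the same value applies to every coset of $C$. Grouping the ground states of a network by hidden state gives $H^*(C)\ge\log(1/\beta^*(C))$.

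*One step.* Let $S\subseteq C$ be the set of minimizers of $q$, and let $u\in C$. If $S\cap(S+u)$ is nonempty, it is the set of minimizers of $q_u$. By Lemma 1 it is a product set across $D$ and $D^c$. So if it contains $x$ and $x'$, it also contains $x+u\wedge(x+x')$. It therefore lies in one coset of

$$C_u=\{v\in C:\ u\wedge v\in C\}.$$

The average of $|S\cap(S+u)|$ over $u\in C$ is $|S|^2/|C|$. Hence

$$\beta^*(C)^2\le\mathbb E_{u\in C}\Big[\frac{|C_u|}{|C|}\,\beta^*(C_u)\Big]. \tag{7}$$

*Iteration.* Set $C^{(0)}=C$. Draw $u_j$ uniformly from $C^{(j)}$ and set $C^{(j+1)}=(C^{(j)})_{u_j}$. The vectors $u_0,\dots,u_{j-1}$ label the coordinates and divide them into $2^j$ classes. By induction, $C^{(j)}$ consists of the vectors whose part on each class belongs to $C$. Its codimension is

$$m_j=\sum_{\text{classes }T}\operatorname{rank}K_T,$$

where $K_T$ denotes the columns in $T$. In particular, $m_j\le m_{j+1}\le2m_j$.

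Put $M=2^L$, $Y_0=0$ and $Y_{j+1}=2Y_j+m_{j+1}-m_j$. Repeated squaring, with convexity and Eq. 7, gives

$$\beta^*(C)^{2^j}\le\mathbb E\big[2^{-Y_j}\beta^*(C^{(j)})\big],\qquad\text{and so}\qquad\beta^*(C)^M\le\mathbb E\,2^{-Y_L}.$$

We have $Y_L\ge0$. Since $m_j\ge2^{j-L}m_L$, we also have

$$Y_L=m_L+\sum_{j=1}^{L-1}2^{L-1-j}m_j-\frac{Mm}2\ \ge\ \frac{L+1}2\,m_L-\frac{Mm}2 .$$

Call a labelling *bad* if $m_L<M\rho L/(L+1)$. Every other labelling has $Y_L\ge M(L\rho-m)/2$.

*Bad labellings are rare.* Suppose first that the $N$ labels are independent and uniform on $\mathbb F_2^L$, and reveal them in order. Call column $i$ *new* if it lies outside the span of the earlier columns with its label. Let $p_i$ be the probability of this event given the earlier labels. The total number of new columns is $m_L\le Mm$.

In a bad labelling, more than $M/(L+1)$ classes have rank below $\rho$. The span of each such class misses more than $\theta N$ columns. The spans at earlier times are smaller still, so $\sum_ip_i\ge\theta N/(L+1)$.

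Since $1-p_i/2\le e^{-p_i/2}$, successive conditioning gives $\mathbb E\big[2^{-m_L}e^{\sum_ip_i/2}\big]\le1$. By Markov's inequality, a uniform labelling is bad with probability at most $2^{Mm-\theta N/(2L+2)}$.

In the actual process, the probability of a sequence $u_0,\dots,u_{L-1}$ exceeds its uniform probability by a factor of at most $2^{m_0+\dots+m_{L-1}}\le2^{Mm}$. Using $\theta N\ge(L+1)(L+3)Mm$ and $\rho\le m$, we get

$$\Pr[\text{bad}]\le2^{2Mm-(L+3)Mm/2}=2^{-(L-1)Mm/2}\le2^{-M(L\rho-m)/2}.$$

Thus $\beta^*(C)^M\le2\cdot2^{-M(L\rho-m)/2}$, which proves the lemma. ∎

### Regular codes

For a regular code, $m\le N_C=zN/z_C$. With $z$ and $\theta$ fixed, Lemma 3 therefore allows $L=(1-o(1))\log z_C$ as $z_C\to\infty$, uniformly in $N$.

**Part (a).** Any $n$ columns have rank at least $n/z_C$. To see this, choose a column and a row in which it is nonzero. Discard the at most $z_C$ columns that are nonzero in that row, and repeat. The chosen rows and columns form a triangular matrix with unit diagonal.

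Take $\rho=(1-\theta)N/z_C$. Since $N/z_C\ge1$, Lemma 3 gives

$$H^*(C)\ge\frac N{2z_C}\big((1-\theta)L-z-2\big).$$

Choosing $\theta$ small and then $z_C$ large proves (a).

**Part (b).** Fix a small $\eta>0$. Consider a set containing a fraction $\sigma\in[\eta,1-\eta]$ of the checks, and let $W$ be the weight of the sum of their rows. An input has an odd number of edges into the set with probability

$$\tfrac12\big(1-(1-2\sigma)^z\big)+o(1)\ \ge\ \eta-o(1).$$

Exchanging the endpoints of two edges changes $W$ by at most 2. Exposing the $zN$ edges one at a time, the Azuma–Hoeffding inequality gives $\Pr[W\le\mathbb EW-a]\le e^{-a^2/(8zN)}$. So for large $N$,

$$\Pr[W\le\eta N/2]\le e^{-\eta^2N/(72z)}.$$

There are at most $2^{zN/z_C}$ sets of checks. If $z_C>72z^2/\eta^2$, then with probability tending to 1 all those under consideration have $W>\eta N/2$.

On this event, fix any set of at least $(1-\eta/2)N$ columns. A set of rows that sums to zero on them must have $\sigma<\eta$ or $\sigma>1-\eta$. There are at most $2^{1+h_2(\eta)N_C}$ such sets, where $h_2$ is the binary entropy. The columns therefore have rank at least $\rho=(1-h_2(\eta))N_C-1$. Lemma 3 with $\theta=\eta/2$, for $\eta$ small and then $z_C$ large, proves (b).

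**Upper bound.** Give each check $c$ a binary register $n_c(h)$ of $\lfloor\log z_C\rfloor$ hidden neurons, which can represent $0,\dots,\lfloor z_C/2\rfloor$. The energy

$$\sum_c\Big(\sum_{i\in c}x_i-2n_c(h)\Big)^2$$

is nonnegative, and it vanishes for some $h$ exactly when $x\in C$. ∎

## 6. Checksums and counting constraints

In this section, differences of patterns are integer vectors $e\in\{0,\pm1\}^N$, and $|e|$ counts their nonzero entries.

### Proof of Proposition 4

Let $Q=1+\sum_{i<r}2^i\binom Ni$. Choose $a_1,\dots,a_N\in\{1,\dots,Q\}$ in turn, each different from every signed sum of at most $r-1$ earlier terms. Then $a\cdot e\ne0$ whenever $1\le|e|\le r$.

Let $n(h)$ be the integer with binary digits $h$, and take

$$E(x,h)=\big(a\cdot x-n(h)\big)^2,\qquad H=\lceil\log(NQ+1)\rceil=O\big(r\log(N/r)\big).$$

For each $x$, the state with $n(h)=a\cdot x$ satisfies Eq. 1.

For the second bound, put $t=\lfloor r/2\rfloor\ge2$ and choose a prime $p$ with $N\le p\le2N$. By the theorem of Bose and Chowla [22], there are $p$ integers in $[1,p^t]$ such that distinct multisets of $t$ of them have distinct sums. Use $N$ of them as the $a_i$. Store $a\cdot x$ and $\sum_ix_i$ in two registers, each with a squared penalty. This takes at most $(t+2)\log(2N)$ neurons.

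A nonzero $e$ with $|e|\le r$ that preserves $\sum_ix_i$ has equally many entries $+1$ and $-1$, at most $t$ of each. If also $a\cdot e=0$, padding both sides with copies of $a_1$ gives two distinct multisets of size $t$ with the same sum, which is impossible. ∎

### Proof of Proposition 6

We follow the bit-flipping analysis of [5]. Let $A$ be an integer matrix whose columns $A_i$ have squared norm $z$. Suppose that $r<L$ and

$$\|Ae\|^2>\frac{z|e|}2\quad(1\le|e|\le L),\qquad\qquad\|Ae\|^2\le\frac{zL}2\quad(|e|\le r). \tag{8}$$

Consider the energy $\|Ay-b\|^2$, a pattern $x$ with $Ax=b$, and the error $e=y-x$. The pattern $x$ is stable. A trajectory that starts with $|e|\le r$ never has enough energy to reach $|e|=L$.

Correcting error $i$ changes the energy by $z-2e_i\langle A_i,Ae\rangle$. Summed over the errors, this is $z|e|-2\|Ae\|^2$, which is negative for $1\le|e|\le L$. Some flip therefore lowers the energy at every reachable state other than $x$, and the dynamics reach $x$ with probability one.

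**Part (a).** Let $A$ be the $0/1$ check matrix. For $|e|\le\gamma N$, expansion gives at least $(1-2\epsilon)z|e|$ checks that meet exactly one error. Each contributes 1 to $\|Ae\|^2$. In the other direction, $\|Ae\|^2\le zz_C|e|$ always holds.

So Eq. 8 holds with $L=\lfloor\gamma N\rfloor$ and $r=\lfloor L/(2z_C)\rfloor$. On $C$, the vector $Ax$ has even entries and takes at most $(z_C/2+1)^{N_C}$ values. Choose the most frequent value as $b$.

**Part (b).** By the restricted isometry theorem for random sign matrices [23], there is an $m\times N$ matrix with entries $\pm1$ and $m=O(r\log(N/r))$ such that

$$\tfrac34m\|e\|^2\le\|Ae\|^2\le\tfrac54m\|e\|^2$$

for all vectors with at most $3r$ nonzero entries. It satisfies Eq. 8 with $z=m$ and $L=3r$.

Hold each entry of $b$ in a binary register of $O(\log N)$ hidden neurons. Couple each register neuron $h_l$ to a copy $h_l'$ by a term $\Lambda(h_l-h'_l)^2$, with $\Lambda$ larger than every value of $\|Ay-b\|^2$. If the registers and their copies start at $b=Ax$, no hidden neuron ever flips, and the inputs return to $x$. ∎

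## 7. Finite temperature: proof of Corollary 7

Let $\mu$ be the Boltzmann distribution, and let $F$ be the set of codewords that are not held at radius $r$. The uniform distribution on $C$ gives $F$ probability at least $1-2^H\beta(C)$.

For each $x\in F$ and each $h$, choose $y\ne x$ within distance $r$ such that $E(y,h)\le E(x,h)$. The minimum distance exceeds $2r$, so $y\notin C$ and the map $(x,h)\mapsto(y,h)$ is injective. Thus $\mu(x\in F)\le\mu(x\notin C)$. These two events are disjoint, so $\mu(x\in F)\le\frac12$.

The total variation distance is therefore at least $\frac12-2^H\beta(C)$. Section 2 gives $\beta(C)\le2^{1-k/(2\lceil N/r\rceil)}$. ∎

## References

1. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 2554 (1982).
2. E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21, 257 (1988).
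3. C. Hillar and N. M. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625.
4. R. Chaudhuri and I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.
5. M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42, 1710 (1996).
6. J. Bruck and M. Blaum. Neural networks, error-correcting codes, and polynomials over the binary $n$-cube. *IEEE Trans. Inf. Theory* 35, 976 (1989).
7. N. Sourlas. Spin-glass models as error-correcting codes. *Nature* 339, 693 (1989).
8. A. Lucas and D. Krotov. Sample-efficient learning with Dense Associative Memories. arXiv:2610.27384.
9. I. Hen. Equation planting: a tool for benchmarking Ising machines. *Phys. Rev. Applied* 12, 011003 (2019).
10. G. N. Katsaros, M. Sabine and K. Nikitopoulos. A comparative analysis of Ising formulations for neuromorphic maximum-likelihood channel decoding. arXiv:2607.12862.
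11. M. Anthony, E. Boros, Y. Crama and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Math. Program.* 162, 115 (2017).
12. M. Anthony, E. Boros, Y. Crama and A. Gruber. Quadratization of symmetric pseudo-Boolean functions. arXiv:1404.6535.
13. E. Boros, Y. Crama and E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *J. Comb. Optim.* 39, 687 (2020).
14. J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS* (2013).
15. G. Montúfar and J. Morton. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.* 29, 321 (2015).
16. S. S. Bullock and D. P. O'Leary. Locality bounds on Hamiltonians for stabilizer codes. *Quantum Inf. Comput.* 9, 487 (2009).
17. J. J. Hopfield and D. W. Tank. "Neural" computation of decisions in optimization problems. *Biol. Cybern.* 52, 141 (1985).
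18. A. H. Salavati, K. R. Kumar and A. Shokrollahi. Nonbinary associative memory with exponential pattern retrieval capacity and iterative learning. *IEEE Trans. Neural Netw. Learn. Syst.* 25, 557 (2014).
19. E. Szemerédi. On sets of integers containing no four elements in arithmetic progression. *Acta Math. Acad. Sci. Hungar.* 20, 89 (1969).
20. W. T. Gowers. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* 11, 465 (2001).
21. D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory* 61, 4928 (2015).
22. R. C. Bose and S. Chowla. Theorems in the additive theory of numbers. *Comment. Math. Helv.* 37, 141 (1962).
23. R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 253 (2008).
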